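\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathsf{B}}

\title{\LARGE\bf Sequential remote estimation over the collision channel:\\
how often a reactive jammer must block an idle slot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor reports a Markov source to an estimator over a collision channel with feedback. A reactive jammer may block an idle slot with probability at most $\alpha$ and a busy slot with probability at most $\beta<1$. When $\alpha<\beta$, a blocked slot is evidence of a transmission, so the attack opens a signaling channel. We show that this channel can have positive capacity and still be worthless to leading order. For an isotropic Gaussian random walk in any dimension and $\alpha\ge\beta^{3/2}$, we find the value of the average-cost game up to an additive constant independent of the transmission cost $c$; the value itself grows like $\sqrt c$. A symmetric threshold policy and a memoryless jammer form a saddle point up to that constant. If $\alpha<\beta^2$, signaling lowers the cost by a fixed fraction for all large $c$. The exact boundary for the Gaussian walk remains open. For finite-state sources with sufficiently cheap transmissions, in the limit of short slots, we prove that the boundary is exactly $\alpha=\beta^2$.
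\end{abstract}

\section{Introduction}

Many cyber-physical systems depend on a battery-powered sensor that keeps a distant estimator informed about a changing state. The standard design is event-triggered. The sensor stays silent until the estimation error crosses a threshold, and the estimator extrapolates from the last packet it received. For several basic sources and channels, this design is known to be jointly optimal.

A reactive jammer listens to the channel before deciding whether to block it. Listening saves energy, but it also makes the attack informative: if collisions occur mainly when the sensor transmits, then the sensor can communicate through the collisions themselves. Zhang and Vasconcelos \cite{ZV22} identified this signaling channel in a one-shot estimation game. They found numerically that the jammer may block a channel it knows to be idle in order to corrupt the signal.

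We ask how much of this deception is needed when the source is a process that must be tracked over time. Let $\alpha$ and $\beta$ be the probabilities of blocking an idle and a busy slot. The natural guess is $\alpha=\beta$. For any smaller $\alpha$ the signaling channel has positive capacity, and a sensor that transmits rarely has a great many slots in which to code for it.

The guess is wrong at leading order. For a Gaussian random walk, $\alpha=\beta^{3/2}$ already prevents every code from gaining more than a bounded amount over the threshold design. For slowly varying finite-state sources with cheap transmissions, $\alpha=\beta^2$ suffices. For both kinds of source, no $\alpha<\beta^2$ suffices.

The square has a simple heuristic explanation. A run of $k$ collisions announces an event of probability $\epsilon$ convincingly once $\epsilon\beta^k\approx\alpha^k$, and this saves about $\epsilon\beta^k$. Collecting such an event into a single slot costs about $\epsilon^2$. For small $\epsilon$ the saving wins when $\alpha<\beta^2$. The main work of this paper is the converse, which must rule out all other codes.

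\subsection{Related literature}

Estimation games against a jammer go back to Ba\c{s}ar \cite{Basar}. Gupta et al.\ \cite{Gupta} studied a dynamic game in which the jammer sees the transmission decision and the estimator is fixed. Zhang and Vasconcelos \cite{ZV22,ZV23} optimized the sensor and the estimator jointly for a single observation. They obtained saddle points for a jammer that cannot sense the channel, and computed first-order equilibria for a reactive one.

Joint optimality of threshold policies for dynamic sources was proved with majorization by Hajek et al.\ \cite{Hajek}, Lipsa and Martins \cite{Lipsa}, and Nayyar et al.\ \cite{Nayyar}. Chakravorty and Mahajan \cite{CM} treated scalar autoregressive sources over packet-drop channels. In our notation, their model includes the memoryless channels with $\alpha=\beta$ and with $\alpha=1$, where they obtain exact optimality. These arguments use the fact that a threshold policy keeps the posterior symmetric and unimodal. This fails when $\alpha<\beta$, because a collision increases the weight of the states beyond the threshold.

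Threshold sampling of Wiener processes was analyzed by \AA str\"om and Bernhardsson \cite{Astrom} and by Nar and Ba\c{s}ar \cite{Nar}. For $\beta=0$, the leading term of our value is the optimal cost of that problem. Guo and Kostina \cite{Guo} exploited timing information over a noiseless link, and Pan et al.\ \cite{Pan} optimized sampling over an unreliable one. A channel with separate symbols for loss and silence appears in Soleymani et al.\ \cite{Soleymani}. Communication through jammed packets was proposed by Xu et al.\ \cite{Xu}, and the fact that a jammer cannot forge silence was used by Gilbert et al.\ \cite{Gilbert}. Theorem~\ref{thm:guarantee} applies these last two ideas.

Our converse for the Gaussian walk is a concentration comparison in the style of Talenti \cite{Talenti} and Bandle \cite{Bandle}, applied to a power of the value function. The square that we complete in its proof resembles the entropy dissipation of the porous medium equation \cite{CT}.

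\subsection{Contributions}

For the average-cost game with feedback, we prove the following.

\begin{itemize}
\item For an isotropic Gaussian random walk with $\beta<1$ and $\alpha\ge\beta^{3/2}$, a threshold policy and a memoryless jammer form a saddle point up to an additive constant independent of $c$. The converse covers all causal policies, including those that use a shared secret (Theorem~\ref{thm:main}).

\item For the same source, $\alpha<\beta^2$ and large $c$, an explicit signaling policy lowers the cost by a fixed fraction against every admissible jammer (Theorem~\ref{thm:signal}). For the scalar walk, fixed $\alpha<1$ and large $c$, even $\beta=1$ gains the jammer less than a factor of three over $\beta=\alpha$ (Theorem~\ref{thm:guarantee}).

\item For irreducible finite-state sources with transmission cost below an explicit bound, in the limit of short slots, signaling is worthless if and only if $\alpha\ge\beta^2$ (Theorem~\ref{thm:finite}).
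\end{itemize}

\section{System model}

The source $\{X_t\}_{t\ge0}$ is a Markov chain on $\mathbb X\subseteq\R^n$ with transition operator $Pv(x)=\E[v(X_{t+1})\mid X_t=x]$. The initial state is known, and $\hat X_0=X_0$.

In slot $t\ge1$ the sensor either stays silent ($U_t=0$) or sends a packet $S_t$ with arbitrary content ($U_t=1$). The jammer then either blocks the slot ($J_t=1$) or does not ($J_t=0$). As in \cite{ZV22}, the channel output is
\begin{equation}
Y_t=\begin{cases}
S_t & \text{if } U_t=1,\ J_t=0,\\
\varnothing & \text{if } U_t=0,\ J_t=0,\\
\B & \text{if } J_t=1.
\end{cases}
\end{equation}
The output is fed back to the sensor. A transmission policy $\gamma$ chooses $(U_t,S_t)$ from $(X_{0:t},Y_{1:t-1})$. An estimation policy $\eta$ chooses $\hat X_t\in\R^n$ from $Y_{1:t}$. A coordinator designs both. They may depend on a common random seed, which is independent of the source and hidden from the jammer.

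A jamming policy $\varphi$ blocks slot $t$ with a probability $\varphi_t$ that may depend on $(X_{0:t},U_{1:t},Y_{1:t-1})$. It is admissible if
\begin{equation}\label{eq:adm}
\varphi_t\le\alpha\ \text{ when } U_t=0,\qquad
\varphi_t\le\beta\ \text{ when } U_t=1 .
\end{equation}
We take $\alpha\in[0,1]$ and, except in Theorem~\ref{thm:guarantee}, $\beta\in[0,1)$. The \emph{memoryless jammer} $\varphi^\star$ satisfies \eqref{eq:adm} with equality, and needs to observe only $U_t$. Our lower bounds use memoryless jammers, and our upper bounds use no seed. The results therefore also hold if the jammer cannot see the source or if no seed is available.

Given a transmission cost $c>0$, let
\[
C_t=\|X_t-\hat X_t\|^2+c\,U_{t+1}.
\]
The coordinator minimizes and the jammer maximizes
\begin{equation}
\J\big((\gamma,\eta),\varphi\big)=\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\E[C_t].
\end{equation}
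The upper and lower values are $\overline V=\inf\sup\J$ and $\underline V=\sup\inf\J$. An \emph{$\varepsilon$-saddle point} is a tuple of policies from which neither player can gain more than $\varepsilon$ by deviating. We write
\begin{equation}
\kappa=\frac{c}{1-\beta}
\end{equation}
for the expected cost of delivering one packet against $\varphi^\star$.

\begin{remark}
In \cite{ZV22} the jammer is unconstrained and pays $d$ for each blocked slot. Against a random walk it would then block forever, which is why we impose \eqref{eq:adm}. Including that payment here would change every payoff by at most $d$.
\end{remark}

We evaluate policies one cycle at a time.

\begin{lemma}\label{lem:cycle}
Let $0=T_0<T_1<\cdots$ be stopping times and let $b_t$ be uniformly bounded random variables. Suppose that, given the history through slot $T_{i-1}$, the mean of $(T_i-T_{i-1})^2$ is at most a constant $K$ and the mean of $\sum_{t=T_{i-1}}^{T_i-1}(C_t-b_t)$ is at most zero. Then $\J\le\limsup_N\frac1N\sum_{t<N}\E[b_t]$.
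\end{lemma}

\begin{proof}
Sum over the cycles with $T_{i-1}<N$ and use $C_t\ge0$. The last such cycle extends beyond $N$ by at most $\max_{i\le N}(T_i-T_{i-1})$, whose mean is at most $\sqrt{KN}$.
\end{proof}

\section{Jamming that closes the signaling channel}

We begin with a lower bound for a general source. It shows where a power law between $\alpha$ and $\beta$ enters.

\begin{proposition}[Invariant classes]\label{prop:class}
Let $p\ge1$ and $\alpha\ge\beta^p$. Let $\ell\in\R$, let $g$ be a bounded Borel function, and let $\mathbb V$ be a set of Borel functions $v:\mathbb X\to[0,1]$. Assume that:
\begin{itemize}
\item[(a)] the set $\{v^p: v\in\mathbb V\}$ is convex and contains $0$;
\item[(b)] for all $v\in\mathbb V$ and $z\in\R^n$,
\begin{equation}\label{eq:step}
\Big[Pv+g-Pg+\frac{\ell-\|\cdot-z\|^2}{\kappa}\Big]_+\in\mathbb V .
\end{equation}
\end{itemize}
Then $\J((\gamma,\eta),\varphi^\star)\ge\ell$ for all $(\gamma,\eta)$.
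\end{proposition}

\begin{proof}
Fix $N$ and condition on the seed, so that $\gamma$ and $\eta$ are deterministic. Let $G_t(x_{0:t},y_{1:t})\in(-\infty,\infty]$ be the mean of
\[
\sum_{s=t}^{N-1}(C_s-\ell)+\kappa\big(g(X_N)+1\big)
\]
when the system is continued from the history $(x_{0:t},y_{1:t})$. We claim that for each $y_{1:t}$ there is a $v\in\mathbb V$ with
\begin{equation}\label{eq:claim}
G_t(x_{0:t},y_{1:t})\ge\kappa\,(g+1-v)(x_t)\quad\text{for all }x_{0:t}.
\end{equation}
For $t=N$, take $v=0$.

Assume the claim for $t+1$ and fix $y_{1:t}$. Let $v_0$ and $v_1$ correspond to $y_{t+1}=\varnothing$ and $y_{t+1}=\B$. By (a),
\[
\bar v=\big((1-\alpha)v_0^p+\alpha v_1^p\big)^{1/p}\in\mathbb V .
\]
Condition on $X_{t+1}$ and evaluate all functions there. If the sensor is silent, the mean of $cU_{t+1}+G_{t+1}$ is at least
\[
\kappa\big(g+1-(1-\alpha)v_0-\alpha v_1\big).
\]
After a delivery we have $G_{t+1}\ge\kappa g$ whatever the packet contains, because functions in $\mathbb V$ are at most one. So if the sensor transmits, the mean is at least
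\[
c+(1-\beta)\kappa g+\beta\kappa(g+1-v_1)=\kappa(g+1-\beta v_1).
\]
Jensen's inequality gives $(1-\alpha)v_0+\alpha v_1\le\bar v$. The assumption on $\alpha$ gives $\beta v_1\le\alpha^{1/p}v_1\le\bar v$. Hence, with $z$ the estimate determined by $y_{1:t}$,
\[
G_t\ge\|x_t-z\|^2-\ell+\kappa\,(Pg+1-P\bar v)(x_t),
\]
and (b) yields \eqref{eq:claim}.

At $t=0$ we obtain $\sum_{t<N}\E[C_t]\ge N\ell-\kappa(1+2\|g\|_\infty)$ for every value of the seed. Average over the seed and let $N\to\infty$.
\end{proof}

For the rest of this section and the next, the source is
\begin{equation}\label{eq:walk}
X_{t+1}=X_t+W_t,\qquad W_t\sim\mathcal N(0,I_n)\ \text{i.i.d.},
\end{equation}
with $X_0=0$. Define
\begin{equation}
\Delta=\big(2(n+2)\kappa\big)^{1/4},\qquad \psi(\xi)=(1-\|\xi\|^2)_+^2,
\end{equation}
and
\begin{equation}
\lambda=\frac{n\Delta^2}{n+2}=n\sqrt{\frac{2c}{(n+2)(1-\beta)}},\qquad \ell=\lambda-\frac n2 .
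\end{equation}
Under the \emph{threshold policy} $(\gamma^\star,\eta^\star)$, the estimator holds the last value it received. The sensor is silent until the source is at distance at least $\Delta$ from that value. It then sends the current state in every slot until a packet is delivered.

\begin{theorem}[Approximate saddle point]\label{thm:main}
For the source \eqref{eq:walk} and $\beta<1$, there is a constant $K=K(n,\beta)$ such that the following hold for all $c>0$.
\begin{itemize}
\item[1)] For every $\alpha$ and every admissible $\varphi$,
\[
\J\big((\gamma^\star,\eta^\star),\varphi\big)\le\lambda+K .
\]
\item[2)] If $\alpha\ge\beta^{3/2}$, then for every $(\gamma,\eta)$,
\[
\J\big((\gamma,\eta),\varphi^\star\big)\ge\lambda-n/2 .
\]
\end{itemize}
Thus, if $\alpha\ge\beta^{3/2}$, both values lie in $[\lambda-n/2,\lambda+K]$, and $(\gamma^\star,\eta^\star,\varphi^\star)$ is a $(K+n/2)$-saddle point.
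\end{theorem}

The proof uses one definition and three lemmas. For a set $\mathbb A$ of finite measure, $\mathbb A^*$ denotes the centered ball of equal measure. We write $v^\downarrow$ for the symmetric decreasing rearrangement of $v$, and $\mathbb D_\rho$ for the centered open ball of radius $\rho$. The operator $P_s$ is convolution with $\mathcal N(0,sI_n)$.

\begin{definition}[Power majorization]
The class $\mathbb V_\psi$ consists of the Borel functions $v:\R^n\to[0,1]$ with bounded support such that, for every $\mathbb A$ of finite measure,
\begin{equation}\label{eq:major}
\int_{\mathbb A}v^{3/2}\le\int_{\mathbb A^*}\psi^{3/2}.
\end{equation}
\end{definition}

Condition \eqref{eq:major} holds for $v$ if and only if it holds for $v^\downarrow$ on centered balls.

\begin{lemma}[Riesz inequality {\cite[Thm.~3.7]{LL}}]\label{lem:riesz}
If $v\ge0$ vanishes at infinity and $\mathbb A$ has finite measure, then $\int_{\mathbb A}P_sv\le\int_{\mathbb A^*}P_sv^\downarrow$.
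\end{lemma}

The next lemma is the central step.

\begin{lemma}[Invariance]\label{lem:inv}
Let $r(\xi)=2n-2(n+2)\|\xi\|^2$. For $v\in\mathbb V_\psi$ and $z\in\R^n$, set
\begin{equation}\label{eq:u}
u(s,\xi)=P_sv(\xi)+s\,r(\xi-z)-n(n+2)s^2 .
\end{equation}
Then $u(h,\cdot)_+\in\mathbb V_\psi$ for every $h>0$.
\end{lemma}

\begin{proof}
The function $u(h,\cdot)_+$ is continuous and has bounded support. It is enough to prove \eqref{eq:major}, which then forces $u(h,\cdot)\le1$.

\emph{Step 1: reduction to radial functions.} Let $\tilde u$ be given by \eqref{eq:u} with $(v^\downarrow,0)$ in place of $(v,z)$. It is radial and decreasing. Evaluate both functions at time $h$, and put $\mathbb A_1=\mathbb A\cap\{u>0\}$. By Lemma~\ref{lem:riesz} and the radial monotonicity of $r$,
\[
\int_{\mathbb A}u_+=\int_{\mathbb A_1}u\le\int_{\mathbb A_1^*}\tilde u\le\int_{\mathbb A^*}\tilde u_+ .
\]
So $F=(u_+)^\downarrow$ satisfies $\int_{\mathbb D_\rho}(F-\tilde u_+)\le0$ for all $\rho$. The superlevel sets of $F^{1/2}$ are centered balls. Convexity and the layer-cake formula therefore give
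\[
\int_{\mathbb D_\rho}\big(F^{3/2}-\tilde u_+^{3/2}\big)\le\frac32\int_{\mathbb D_\rho}F^{1/2}(F-\tilde u_+)\le0 .
\]
We may thus assume that $v=v^\downarrow$ and $z=0$. For $s>0$, the function $u$ is then smooth and radial, its radial derivative is strictly negative away from the origin, and
\begin{equation}\label{eq:heat}
\partial_su=\tfrac12\nabla^2u+r .
\end{equation}

\emph{Step 2: a point of maximal violation.} Define
\[
M(s,\rho)=\int_{\mathbb D_\rho}\big(u(s,\cdot)_+^{3/2}-\psi^{3/2}\big).
\]
This function is continuous on $[0,h]\times[0,\infty)$, with $M(0,\cdot)\le0$ and $M(\cdot,0)=0$. Suppose that $v$ vanishes outside $\mathbb D_R$. For $\|\xi\|\ge R+2$, Chebyshev's inequality gives $P_sv\le ns$, while $r\le-n$. So $u\le0$ there, and $M$ is constant in $\rho\ge R+2$.

Assume that $M(h,\rho)>0$ for some $\rho$. For small $\varepsilon>0$, the function $M-\varepsilon s$ then attains a positive maximum at a point $(s_0,\rho_0)$ with $s_0,\rho_0>0$. At this point,
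\begin{equation}\label{eq:contra}
\partial_sM(s_0,\rho_0)\ge\varepsilon .
\end{equation}
Put $f=u(s_0,\cdot)_+^{1/2}$ and $w=\psi^{1/2}=(1-\|\xi\|^2)_+$. The set $\{f>0\}$ is a ball $\mathbb D_{\rho_1}$. Since $M(s_0,\cdot)$ is nonincreasing beyond $\rho_1$, we may take $\rho_0\le\rho_1$. Write $\mathbb D=\mathbb D_{\rho_0}$. Maximality in $\rho$ gives
\begin{equation}\label{eq:tail}
\int_{\mathbb D\setminus\mathbb D_\rho}(w^3-f^3)\le0,\qquad 0\le\rho\le\rho_0 .
\end{equation}

\emph{Step 3: completing a square.} On $\mathbb D$ we have $u=f^2>0$. Expanding the right-hand side below, and using $r+4\|\xi\|^2=2n(1-\|\xi\|^2)$, verifies the identity
\begin{multline}\label{eq:identity}
f\big(\tfrac12\nabla^2u+r\big)=\operatorname{div}\big(f^2(\nabla f+2\xi)\big)\\
-f\,\|\nabla f+2\xi\|^2+2nf\big(1-\|\xi\|^2-f\big).
\end{multline}
By \eqref{eq:heat}, the left-hand side integrates over $\mathbb D$ to $\frac23\partial_sM(s_0,\rho_0)$.

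The divergence term has a nonpositive integral. If $\rho_0=\rho_1$, the vector field equals $\frac12f\nabla u+2u\xi$ and tends to zero at the boundary. If $\rho_0<\rho_1$, the condition $\partial_\rho M=0$ gives $w(\rho_0)=f(\rho_0)>0$, so $\rho_0<1$. The condition $\partial_\rho^2M\le0$ then gives $f'(\rho_0)\le w'(\rho_0)=-2\rho_0$, so the outward flux is nonpositive.

Drop the square in \eqref{eq:identity}. Since $1-\|\xi\|^2\le w$ and $3f^2(w-f)\le w^3-f^3$,
\[
\frac23\,\partial_sM\le2n\int_{\mathbb D}f(w-f)\le\frac{2n}3\int_{\mathbb D}\frac{w^3-f^3}{f}.
\]
The weight $1/f$ is integrable on $\mathbb D$, because $u$ has a nonzero radial derivative at $\rho_1$. It is radially increasing, so its superlevel sets are, up to null sets, the regions in \eqref{eq:tail}. By the layer-cake formula the last integral is nonpositive. This contradicts \eqref{eq:contra}.
\end{proof}

For later use, we evaluate the threshold policy from an arbitrary initial error.

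\begin{lemma}[Cost until the next delivery]\label{lem:thr}
Start the threshold policy from the error $e=X_0-\hat X_0$, with transmissions beginning in slot $1$ if $\|e\|\ge\Delta$. Let $\tau$ be the slot of the first delivery. Against every admissible jammer,
\begin{multline}\label{eq:thr}
\E\sum_{t<\tau}(C_t-\ell)\le\kappa\big(1-\psi(e/\Delta)\big)\\
+K_1(1+\Delta^2+\|e\|^2),
\end{multline}
where $K_1$ depends only on $n$ and $\beta$.
\end{lemma}

\begin{proof}
Let $Z_t=X_t-\hat X_0$ and $\sigma=\min\{t\ge0:\|Z_t\|\ge\Delta\}$. Suppose first that $\|e\|<\Delta$.

For $\|x\|<\Delta$, the density of $\|x+W_0\|$ is proportional to
\[
\rho^{n-1}\exp(-\rho^2/2)\int_{\|\omega\|=1}\exp(\rho\langle x,\omega\rangle)\,\mathrm d\omega .
\]
At $\rho=\Delta+a$ with $a>0$, its logarithmic derivative is at most $(n-1)/a-a$. This is the logarithmic derivative of the density of $\|W_0\|$ at $a$. Conditioning on $\sigma$ and $Z_{\sigma-1}$, we conclude that the overshoot $\|Z_\sigma\|-\Delta$ is stochastically smaller than $\|W_0\|$.

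Let $H(x)=(\Delta^2-\|x\|^2)^2/(2(n+2))$. From
\[
\E\|x+W_0\|^4=\|x\|^4+2(n+2)\|x\|^2+n(n+2)
\]
we get $PH(x)-H(x)=\|x\|^2-\ell$. The time $\sigma$ has an exponential tail, so optional stopping gives
\begin{equation}\label{eq:dynkin}
\E\sum_{t<\sigma}(\|Z_t\|^2-\ell)=\E H(Z_\sigma)-\kappa\psi(e/\Delta).
\end{equation}
The overshoot bound gives $\E H(Z_\sigma)=O(1+\Delta^2)$. If instead $\|e\|\ge\Delta$, the sum in \eqref{eq:dynkin} is empty and $\psi(e/\Delta)=0$.

In both cases the transmissions cost at most $\kappa$ on average, and $\Pr(\tau>\sigma+j)\le\beta^j$. By the Cauchy--Schwarz inequality, the mean distortion over $\sigma\le t<\tau$ is at most
\[
\sum_{j\ge0}\beta^{j/2}\big(\E\|Z_{\sigma+j}\|^4\big)^{1/2}=O(1+\Delta^2+\|e\|^2).
\]
Since $-\ell\le n/2$, adding these bounds proves \eqref{eq:thr}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
1) Let the cycles end at deliveries. Each cycle starts from $e=0$, so by Lemma~\ref{lem:thr} its mean excess cost over $\ell$ per slot is at most $K_1(1+\Delta^2)$ in total. Its mean length is at least $\max\{1,\Delta^2/n\}$, because $n\E\sigma=\E\|Z_\sigma\|^2$. The second moment of its length is bounded uniformly over jammers. Apply Lemma~\ref{lem:cycle} with $b_t=\ell+(n+1)K_1$.

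2) Apply Proposition~\ref{prop:class} with $p=3/2$, $g=0$ and $\mathbb V=\{v(\cdot/\Delta):v\in\mathbb V_\psi\}$. Condition (a) holds because \eqref{eq:major} is linear in $v^{3/2}$. With $\xi=x/\Delta$ and $h=\Delta^{-2}$, the operator $P$ becomes $P_h$, and
\[
\frac{\ell-\|x-z\|^2}{\kappa}=h\,r(\xi-z/\Delta)-n(n+2)h^2 .
\]
Condition (b) is therefore Lemma~\ref{lem:inv}.
\end{proof}

\begin{remark}\label{rem:blind}
Suppose that the estimator treats $\B$ and $\varnothing$ alike. The sensor can simulate the jamming of idle slots from the seed, so the cost against $\varphi^\star$ is also achievable when $\alpha=1$. By Theorem~\ref{thm:main}, that cost is at least $\lambda-n/2$ for \emph{every} $\alpha$. Any lower cost must come from the signaling channel.
\end{remark}

\section{Jamming that leaves the signaling channel open}

We now show that the coordinator gains at leading order when the jammer blocks too few idle slots.

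\begin{theorem}[Gain from signaling]\label{thm:signal}
For the source \eqref{eq:walk} and $\alpha<\beta^2<1$, there is an $\varepsilon=\varepsilon(n,\alpha,\beta)>0$ such that $\overline V\le(1-\varepsilon)\lambda$ for all sufficiently large $c$.
\end{theorem}

The policy uses the following procedure.

\begin{definition}[Collision test]
A \emph{test of length $k$} for an event known to the sensor occupies up to $k$ consecutive slots. The sensor sends the current state in these slots if the event has occurred, and is silent otherwise. The test stops at the first unblocked slot. It \emph{accepts} if all $k$ slots are blocked.
\end{definition}

If the event has not occurred, the test accepts with probability at most $\alpha^k$. If it has, the test accepts with probability at most $\beta^k$, and its mean transmission cost is at most $\kappa(1-\beta^k)$. These bounds hold against every admissible jammer.

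\begin{proof}[Proof of Theorem~\ref{thm:signal}]
Fix a unit vector $\omega$, an integer $k$ and $\delta\in(0,1/4]$. Let
\[
\mathbb A=\{\xi:\ 0<1-\|\xi\|<\delta,\ \ \|\xi-\omega\|<1/2\}.
\]
On this set, $\psi(\xi)\le4\delta^2$ and $\psi(\xi-\omega)\ge9/16$.

Cycles again end at deliveries. Measure time from the start of a cycle, and define $Z_t$, $\sigma$ and $H$ as in Lemma~\ref{lem:thr}. Put $L=\lfloor\Delta^2\rfloor$ and $\xi=Z_L/\Delta$. Follow the threshold policy, with one change: if $\sigma>L$, run a test of length $k$ for the event $\xi\in\mathbb A$, starting in slot $L+1$. If the test accepts, add $\Delta\omega$ to the estimate. If the test ends without a delivery, restart the threshold policy around the current estimate.

We bound the mean of $\sum(C_t-\ell)$ over a cycle, with $k$ and $\delta$ fixed and $\Delta\to\infty$. As in \eqref{eq:dynkin}, the terms $\|Z_t\|^2-\ell$ with $t<\min\{\sigma,L\}$ may be replaced in the mean by $H(Z_{\min\{\sigma,L\}})-\kappa$. We add the remaining terms to this quantity, using Lemma~\ref{lem:thr} after the test. The distortion during the test contributes $O(\Delta^2)$. Since $\psi$ is Lipschitz, the motion of the source during the test changes the mean of the bound \eqref{eq:thr} by $O(\kappa/\Delta)=O(\Delta^3)$. Up to errors of these sizes, there are three cases.

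Case 1 -- $\sigma\le L$. The transmissions cost at most $\kappa$, and $H(Z_\sigma)$ and the later distortion contribute $O(\Delta^2)$ to the mean. The total is at most $0$.

Case 2 -- $\sigma>L$ and $\xi\notin\mathbb A$. The total is at most
\[
\kappa\big(\psi(\xi)-1\big)+\kappa\big(1-\psi(\xi)+\alpha^k\big)=\kappa\alpha^k .
\]

Case 3 -- $\sigma>L$ and $\xi\in\mathbb A$. The total is at most
\[
\kappa\big(\psi(\xi)-1\big)+\kappa(1-\beta^k)+\tfrac7{16}\kappa\beta^k
\le\kappa\big(4\delta^2-\tfrac9{16}\beta^k\big).
\]

It remains to estimate the probability of Case 3. Consider Brownian motion started at the origin and killed on the unit sphere. By the strong maximum principle and Hopf's lemma, its density at time one is at least a positive multiple of $1-\|\xi\|$. Donsker's theorem, applied to an open set of paths, then gives
\[
\liminf_{\Delta\to\infty}\Pr(\sigma>L,\ \xi\in\mathbb A)\ge c_1\delta^2,
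\]
where $c_1>0$ depends only on $n$.

Choose $\theta$ with $\sqrt\alpha<\theta<\beta$, and set $\delta^2=\theta^k$. For large $k$ we have $4\theta^k<\frac9{16}\beta^k$, and the mean excess of a cycle is at most
\begin{equation}\label{eq:bracket}
\kappa\Big[\alpha^k-c_1\theta^k\big(\tfrac9{16}\beta^k-4\theta^k\big)+o(1)\Big].
\end{equation}
Since $\alpha<\theta^2<\theta\beta$, we can fix $k$ so that \eqref{eq:bracket} is at most $-\varepsilon_0\kappa$ for some $\varepsilon_0>0$ and all large $\Delta$. A cycle has mean length $O(\Delta^2)$ and bounded second moment, uniformly over jammers. Moreover $\lambda\Delta^2=2n\kappa$. Lemma~\ref{lem:cycle} therefore applies with $b_t=(1-\varepsilon)\lambda$ for a small $\varepsilon>0$ that does not depend on $c$.
\end{proof}

Against the memoryless jammer, a nested test works slightly beyond $\alpha=\beta^2$. So the exponent $3/2$ in Theorem~\ref{thm:main} cannot be raised to $2$.

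\begin{proposition}\label{prop:nested}
For the source \eqref{eq:walk} and $0<\beta<1$, there is an $\alpha_0>\beta^2$ with the following property. If $\beta^2\le\alpha\le\alpha_0$, then $\inf_{\gamma,\eta}\J((\gamma,\eta),\varphi^\star)\le(1-\varepsilon)\lambda$ for some $\varepsilon>0$ and all large $c$.
\end{proposition}

\begin{proof}
Put $\delta_j=\beta^{j/2}/4$, and for $1\le j\le k$ let
\[
\mathbb A_j=\{\xi:\ \delta_{j+1}<1-\|\xi\|<\delta_j,\ \ \|\xi-\omega\|<1/2\}.
\]
Modify the test in the preceding proof: if $\xi\in\mathbb A_j$, the sensor is silent in the first $k-j$ slots and transmits in the last $j$. Against $\varphi^\star$, these last slots are reached with probability $\alpha^{k-j}$. When they are reached, the computation in Case 3 bounds the total by $-\frac5{16}\kappa\beta^j$. Otherwise the estimate is unchanged and the total is at most $0$.

The limiting probability of $\{\sigma>L,\ \xi\in\mathbb A_j\}$ is at least $c_2\beta^j$, with $c_2=c_2(n,\beta)>0$. The bracket in \eqref{eq:bracket} becomes
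\[
\alpha^k\Big[1-\frac{5c_2}{16}\sum_{j=1}^k(\beta^2/\alpha)^j\Big]+o(1).
\]
Its leading term is negative for $\alpha=\beta^2$ and large $k$. For that $k$ it remains negative when $\alpha$ is slightly larger. The proof ends as before.
\end{proof}

As $\beta\to1$, the cost $\lambda$ of the threshold design diverges. The value of the game does not: the signaling channel provides a guarantee even if no packet is ever delivered.

\begin{theorem}[Guaranteed performance]\label{thm:guarantee}
Consider the source \eqref{eq:walk} with $n=1$. Fix $\alpha<1$ and let $\alpha\le\beta\le1$. For all sufficiently large $c$,
\[
\sqrt{\frac{2c}{3(1-\alpha)}}-\frac12\le\underline V\le\overline V\le2.4\sqrt{\frac{c}{1-\alpha}} .
\]
The two bounds differ by less than a factor of three for large $c$.
\end{theorem}

\begin{proof}
For the lower bound, let the jammer block every slot with probability $\alpha$, and apply Theorem~\ref{thm:main} with $\beta=\alpha$.

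For the upper bound, let $L=\lceil(3c/(1-\alpha))^{1/2}\rceil$ and $a=\frac32\sqrt L$. Let $I_j$ be the integer nearest to $X_{jL}/a$. The sensor encodes $m_j=I_j-I_{j-1}$ by a zero flag, followed for $m_j\ne0$ by a sign bit and $|m_j|$ in unary. This takes at most $1+2|m_j|$ bits. The bits are sent in order of arrival. The estimate is $a$ times the sum of the increments decoded so far.

To send a zero, the sensor repeats the pair of actions (silent, transmit). To send a one, it repeats (transmit, silent). The first unblocked slot reveals the bit. Each pair contains one transmission and one idle slot. Generate the jammer's decisions in these idle slots from independent uniform variables, one for each message, bit and pair. The numbers of pairs needed for the bits are then bounded by i.i.d.\ geometric variables of mean $1/(1-\alpha)$, independent of the source.

We next check that delays are negligible. We have $|m_j|\le1+|X_{jL}-X_{(j-1)L}|/a$. So the service times of the messages are bounded by i.i.d.\ variables whose law does not depend on $L$ and has an exponential moment. Let $D_j$ be the delay until message $j$ is decoded. For large $L$, Lindley's recursion and a Chernoff bound give $\Pr(D_j>s)\le K_2e^{-\mu s}$, with $K_2$ and $\mu>0$ independent of $j$, $L$ and the jammer. For $jL\le t<(j+1)L$,
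\[
|aI_j-\hat X_t|\le a\sum_{i\le j}|m_i|\,\mathbf 1(D_i>t-iL).
\]
By H\"older's inequality, the right-hand side has $L^2$ norm $O(ae^{-\mu(t-jL)/4})$. Delays therefore add $O(1)$ to the average distortion.

As $j\to\infty$, the law of $X_{jL}$ modulo $a$ converges to the uniform law in total variation. Hence $\E(X_{jL}-aI_j)^2\to a^2/12$ and $\E|m_j|\to\E|X_L|/a=\frac23\sqrt{2/\pi}$. It follows that
\[
\J\le\frac{a^2}{12}+\frac L2+\frac{c\,\big(1+\frac43\sqrt{2/\pi}\big)}{(1-\alpha)L}+O(1).
\]
This is at most $2.39\sqrt{c/(1-\alpha)}+O(1)$.
\end{proof}

\section{Finite-state sources}

For sources that move by jumps, we can locate the boundary exactly. Let $\mathbb X\subset\R^n$ be finite, with at least two points, minimum distance $d_0$ and diameter $d_1$. Let $Q$ be an irreducible generator on $\mathbb X$. Write $q(x)=-Q_{xx}$ and $\bar q=\max_xq(x)$, and let $\Lambda$ be the stationary mean of $q$.

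Slots have length $h<1/\bar q$, and a transmission costs $c_0$ relative to distortion integrated over time. That is,
\begin{equation}\label{eq:jump}
P=I+hQ,\qquad c=\frac{c_0}{h},\qquad\kappa_0=h\kappa=\frac{c_0}{1-\beta}.
\end{equation}
The analogue of the threshold policy is \emph{report-on-change}. The estimator holds its value. As soon as the source differs from that value, the sensor sends the current state until a packet is delivered. We call such a run of transmissions a \emph{burst}.

\begin{theorem}[Square law]\label{thm:finite}
Consider the source \eqref{eq:jump}, with $\beta<1$ and $16\kappa_0\bar q\le d_0^2$.
\begin{itemize}
\item[1)] If $\alpha\ge\beta^2$, then
\[
\kappa_0\Lambda-4\kappa_0\bar q^2h\le\underline V\le\overline V\le\kappa_0\Lambda+\frac{\Lambda d_1^2}{1-\beta}\,h,
\]
and report-on-change and $\varphi^\star$ form an $O(h)$-saddle point.
\item[2)] If $\alpha<\beta^2$, there is an $\varepsilon>0$ such that $\overline V\le\kappa_0\Lambda-\varepsilon$ for all sufficiently small $h$.
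\end{itemize}
In particular, $\overline V\to\kappa_0\Lambda$ as $h\to0$ if and only if $\alpha\ge\beta^2$.
\end{theorem}

By the argument of Remark~\ref{rem:blind}, $\kappa_0\Lambda$ is also the best limiting cost without signaling, for every $\alpha$.

\begin{proof}
1) Under report-on-change, each burst begins at a jump of the source and has mean cost at most $\kappa+d_1^2/(1-\beta)$. Jumps occur at the rate $h\Lambda$ per slot. This proves the upper bound.

For the lower bound we use Proposition~\ref{prop:class} with $p=2$ and
\[
\mathbb V=\{v\ge0:\|v\|_2\le1\},\qquad \ell=\kappa_0(\Lambda-4\bar q^2h),
\]
where $\|v\|_2^2=\sum_xv(x)^2$. Let $g$ solve $Qg=\Lambda-q$. A solution exists because the right-hand side has stationary mean zero. Condition (a) is immediate. With $s=2\bar qh$, the function in \eqref{eq:step} equals $(\tilde v-s^2)_+$, where
\[
\tilde v=v+h(Qv+q)-h\|\cdot-z\|^2/\kappa_0 .
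\]

We will use the inequality
\begin{equation}\label{eq:shrink}
\|(f-b)_+\|_2\le(\|f\|_2-b)_+,
\end{equation}
valid for vectors $f\ge0$ and scalars $b\ge0$. Indeed, $f_1=(f-b)_+$ satisfies $\|f\|_2\|f_1\|_2\ge\langle f,f_1\rangle\ge\|f_1\|_2^2+b\|f_1\|_2$.

Let $x_0$ be a state nearest to $z$. Put $a=v(x_0)$ and $\zeta=\sqrt{1-a^2}$. The remaining coordinates of $v$ have norm at most $\zeta$, and $1-a\le\zeta$. Therefore
\[
\tilde v(x_0)\le a+h\bar q(\zeta+1-a)\le a+s\zeta .
\]
For $x\ne x_0$ we have $(Qv+q)(x)\le2\bar q$ and $\|x-z\|^2/\kappa_0\ge d_0^2/(4\kappa_0)\ge4\bar q$. So $\tilde v(x)\le v(x)-s$. By \eqref{eq:shrink},
\[
\|\tilde v_+\|_2^2\le(a+s\zeta)^2+(\zeta-s)^2\le1+2s^2 .
\]
Thus $\|\tilde v_+\|_2\le1+s^2$. A second use of \eqref{eq:shrink} gives $(\tilde v-s^2)_+\in\mathbb V$, which is condition (b).

2) For each state $x$, fix a state $x'\ne x$ with $Q_{xx'}>0$. A cycle starts after a delivery, say of $x$. The sensor stays silent for $L=\lfloor\delta/h\rfloor$ slots and then runs a test of length $k$ for the event $X_L=x'$. If the test accepts, the estimate becomes $x'$. If the test ends without a delivery, report-on-change is used until the next delivery. A cycle thus contains at most one burst after the test.

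Credit each cycle with $\kappa$ for every jump of the source during it. We bound the mean cost minus the credit, with $k$ and $\delta$ fixed and $h\to0$. The initial silence causes a mean distortion of at most $d_1^2\bar q\delta^2/h$. The distortion during the test and the burst contributes $O(1)$. A jump during the test has probability $O(h)$, so this event also contributes $O(1)$. If the estimate is correct when the test ends, the later burst is paid for by the jump that starts it. Three cases remain.

Case 1 -- $X_L=x$. The estimate is wrong only if the test accepts. The net cost is at most $\kappa\alpha^k$.

Case 2 -- $X_L\notin\{x,x'\}$. A jump has already occurred, and it pays for the burst. The net cost is at most $0$.

Case 3 -- $X_L=x'$. A jump has already occurred. The test costs at most $\kappa(1-\beta^k)$, and it ends with a correct estimate, either by delivery or by acceptance. The net cost is at most $-\kappa\beta^k$.

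Case 3 has probability at least $LhQ_{xx'}(1-h\bar q)^L$. For small $\delta$ and $h\le\delta/2$, this is at least $c_3\delta$, with $c_3>0$ depending only on $Q$. The mean net cost of a cycle is therefore at most
\[
\frac1h\Big[\kappa_0\alpha^k-c_3\kappa_0\delta\beta^k+d_1^2\bar q\delta^2\Big]+O(1).
\]
Take $\delta=\theta^k$ with $\sqrt\alpha<\theta<\beta$. For large $k$ the bracket is negative. A cycle has mean length $O(1/h)$ and bounded second moment, uniformly over jammers. Hence Lemma~\ref{lem:cycle} applies with
\[
b_t=\kappa\,\mathbf 1(X_{t+1}\ne X_t)-\varepsilon
\]
for some $\varepsilon>0$ and all small $h$. The long-run mean of $b_t$ is $\kappa_0\Lambda-\varepsilon$.
\end{proof}

\begin{example}
Suppose that the jammer senses each slot through one complex sample over an independent Rayleigh fading link. The sample has law $\mathcal{CN}(0,1)$ in an idle slot and $\mathcal{CN}(0,1+\mathrm{SNR})$ in a busy one. The Neyman--Pearson rule compares its energy with a level $T>0$. This gives $\alpha=e^{-T}$ and $\beta=e^{-T/(1+\mathrm{SNR})}$, so
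\[
\alpha=\beta^{1+\mathrm{SNR}} .
\]
Our conditions then depend only on the jammer's sensing quality, and not on its duty cycle. In the setting of Theorem~\ref{thm:finite}, signaling helps if and only if $\mathrm{SNR}>1$, that is, above $0$\,dB. For the Gaussian walk, it gives a leading-order gain above $0$\,dB and at most a bounded gain when $\mathrm{SNR}\le1/2$.
\end{example}

\section{Conclusions and future work}

A reactive jammer does not have to hide its reaction completely to make that reaction useless to the estimator at leading order. For isotropic Gaussian random walks, $\alpha\ge\beta^{3/2}$ is enough, and the classical threshold design is then minimax up to an additive constant. For finite-state sources with short slots and cheap transmissions, the exact requirement is $\alpha\ge\beta^2$. In both settings, a simple collision test beats the classical design when $\alpha<\beta^2$.

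We have not determined the exact boundary for the Gaussian walk. It lies between $\beta^2$ and $\beta^{3/2}$, and for the memoryless jammer it lies strictly above $\beta^2$ by Proposition~\ref{prop:nested}. Stable and unstable autoregressive sources are also open. Proposition~\ref{prop:class} applies to them, but a sharp bound would need a replacement for the identity \eqref{eq:identity}. Finally, our lower bounds hold without feedback, while our policies rely on it. The value of the game without feedback is not determined here.

\end{document}
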